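# Outlier-Robust Wasserstein DRO at the Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust Wasserstein distributionally robust optimization (WDRO) selects a decision from samples that an adversary has moved by $\rho$ on average and, in an $\varepsilon$-fraction of cases, replaced outright. Existing guarantees charge a factor $\sqrt k$ for the outliers and need a sample size exponential in $k$, the number of linear features on which the loss depends. We show that for sub-Gaussian data the correct factor is the Gaussian width $w_\star$ of the slopes of the optimal loss, and that a convex program attains it. For each fixed even $t$, our program has polynomial size, uses polynomially many samples, and has excess risk $O\big(L_\star\rho+(w_\star+\sqrt tL_\star)\varepsilon^{1-1/t}\big)$, where $L_\star$ is a Lipschitz bound for the optimal loss. Taking $t\asymp\log(1/\varepsilon)$ matches a minimax lower bound that holds for every symmetric set of slopes. The result covers maxima of concave functions, as well as two-stage conic programs with exponentially or infinitely many pieces. It extends to log-concave data up to logarithmic factors. Neither filtering the data in advance nor using a fixed number of moments can give such a bound. The main ingredient is a semidefinite certificate for the sub-Gaussian comparison theorem, which constrains each data point jointly with the piece of the loss that it activates.

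## 1 Introduction

Two defects are common in the data used to make decisions: every record may be slightly off, and a few may be entirely wrong. Nietert, Goldfeld and Shafiee [1] model the first by a Wasserstein perturbation of size $\rho$ and the second by total variation (TV) contamination of size $\varepsilon$. They hedge against both by solving

$$\inf_{\theta\in\Theta}\ \sup_{\nu\in\mathcal G:\ \mathsf W_1^\varepsilon(\tilde\mu,\nu)\le\rho}\mathbb E_\nu[\ell(\theta,Z)].\tag{1}$$

Here $\tilde\mu$ is the observed distribution, $\mathsf W_1^\varepsilon$ is the Wasserstein distance after an $\varepsilon$-fraction of mass is discarded, and $\mathcal G$ encodes assumptions on the clean data.

This theory has two limitations. First, the convex reformulations in [1] use only second moments. For sub-Gaussian data, (1) has excess risk of order $\|\ell_\star\|_{\rm Lip}\big(\rho+\varepsilon\sqrt{d+\log(1/\varepsilon)}\big)$, where $\ell_\star$ is the optimal loss, but no tractable form is given. Second, with $n$ samples the radius must be enlarged by about $\sqrt d\,n^{-1/d}$. Both issues are posed as open directions in [1]. Subsequent work [2, 3] replaces $d$ by the number $k$ of linear features on which the losses depend.

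Counting features, however, is a crude measure of sensitivity. A maximum of $k$ linear functions has $k$ features, yet on sub-Gaussian data it typically has size $O(\sqrt{\log k})$. The spectral norm of a square matrix depends on all $d$ entries, yet it typically has size $O(d^{1/4})$. We ask which property of a loss determines the cost of outliers, and whether a tractable procedure can pay only that cost.

### 1.1 Contributions

For sub-Gaussian data, the cost is determined by the Gaussian width of the slopes of the loss. Our main result (Theorem 1 and Corollary 1) is a DRO problem whose solution has excess risk

$$O\Big(L_\star\rho+\big(w_\star+\sqrt t\,L_\star\big)\,\varepsilon^{1-1/t}\Big).\tag{2}$$

As in [1], the bound depends only on the optimal loss. The Wasserstein radius is $4\rho$ at every sample size. The number of samples and the size of the program are polynomial for each fixed $t$ (Theorem 4). With $t\asymp\log(1/\varepsilon)$, the bound is minimax optimal (Proposition 3).

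Since $w_\star\le\sqrt kL_\star$, the dimension dependence in (2) is never worse than that of the feature count. It is exponentially better for piecewise affine losses and polynomially better for spectral losses (Section 4). The improvement is unavailable to methods that reweight the data before seeing the loss, and to analyses that use a fixed number of moments (Proposition 4).

To obtain it, we let Nature choose a distribution over pairs consisting of a data point and an active piece of the loss. We require the moments of these pairs to be dominated by the largest moments that a semidefinite relaxation can extract from synthetic Gaussian data. Theorem 2 shows that every sub-Gaussian law passes this test, however the pieces are assigned to the data.

The same analysis applies under bounded covariance. There it gives excess risk $O(L_\star(\rho+\sqrt{k\varepsilon}))$ plus a sampling term that decays as $\tilde O(n^{-1/2})$ (Corollary 2). This is the kind of $p=1$ guarantee requested in [1, Appendix E].

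### 1.2 Related Work

**Distributionally robust optimization.** Convex reformulations of WDRO for maxima of concave functions are due to [4]. Two-stage problems are treated in [5], and radii of order $n^{-1/2}$ are justified under transport inequalities in [6]. These works do not allow outliers. For the combined corruption model, the closest result is [2], which efficiently achieves excess risk of order $\|\ell_\star\|_{\rm Lip}\big(\rho+\sqrt{k\varepsilon}+\tilde O(k\sqrt d\,n^{-1/(k\vee2)})\big)$. Pittas and Pensia [3] improve the dependence on $\varepsilon$ for stable data and allow a stronger local adversary, while retaining the factor $\sqrt k$. Both papers clean the data without reference to the loss. Contaminated DRO for generalized linear models is studied in [7], and ambiguity sets targeted to the decision problem appear in [8]. Our use of a divergence ball for sampling error, alongside a separate budget for corruption, follows [9].

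**Robust statistics.** Gradient filtering [10, 11] handles TV contamination. Its bounds involve the Euclidean diameter of $\Theta$ and a uniform bound on the gradient covariance. The rate $\varepsilon^{1-1/t}$ for mean estimation comes from sum-of-squares moment certificates [12, 13]. Diakonikolas, Hopkins, Pensia and Tiegel [14] proved that all sub-Gaussian laws have such certificates, by combining duality with Talagrand's comparison theorem [15]; see [16] for log-concave laws. Theorem 2 follows the strategy of [14]. Their result corresponds to a loss with a single linear piece, and the new element here is an arbitrary data-dependent choice among the pieces. Reference samples are also used for filtering in [17], where they come from the clean marginal. Ours are Gaussian whatever the clean law is.

**Borrowed tools.** Our relaxation multiplies constraints as in Sherali and Adams [18], using the Kronecker form of [19]. Lemma 4 adapts the minimax and Gaussian rounding argument used in [20]. Lemma 5 combines the empirical likelihood weights of [21] with the universal portfolio bound of [22].

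## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $G$ for a standard Gaussian vector in $\mathbb R^d$. The mean of the law $\mu$ under consideration is $c$. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants, which never depend on $t$. Tildes on $O$ and $\Omega$ hide logarithmic factors.

**Sums of squares.** Throughout, $t\ge2$ is even. For forms (homogeneous polynomials) $P,Q$ of degree $t$, we write $P\preceq Q$ if $Q-P$ is a sum of squares (SoS). The SoS forms make up a closed convex cone. A linear functional on polynomials of degree at most $t$, or on forms of degree $t$, is *positive* if it is nonnegative on squares. Both conditions are semidefinite constraints.

**Gaussian comparison.** Let $\mathcal G_t(\sigma)$ be the family of laws such that

$$\mathbb E_\mu[\varphi(Z-c)^t]\le\sigma^t\,\mathbb E[\varphi(G)^t]\quad\text{for every seminorm }\varphi .$$

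Following [1], $\mathcal G_{\rm cov}$ consists of the laws with covariance at most $I_d$. Its subfamily $\mathcal G_{\rm subG}$ consists of those with $\mathbb E_\mu\exp(\langle u,Z-c\rangle^2)\le2$ for all unit vectors $u$.

**Proposition 1 (Comparison theorems).**

1. [23, Theorem 1.1] If $\mu\in\mathcal G_{\rm subG}$, then $\mathbb E_\mu f(Z-c)\le\mathbb Ef(CG)$ for every convex $f$. Hence $\mathcal G_{\rm subG}\subseteq\mathcal G_t(C)$ for all $t$.
2. [24, Theorem 1.5 and Corollary 1.6] If $d\ge2$ and $\mu$ is log-concave with covariance $I_d$, then $\mathbb E_\mu\varphi(Z-c)$ and $\mathbb E\varphi(G)$ are within a factor $C\log d$ of each other for every seminorm $\varphi$.

The upper bound in the second item is due to Eldan and Lehec. By Borell's lemma, $\|\varphi(Z-c)\|_{L^t}\le Ct\,\mathbb E\varphi(Z-c)$ for log-concave $\mu$, so these laws lie in $\mathcal G_t(Ct\log d)$.

**Robust statistics.** We also use a coarse estimate of the mean.

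**Proposition 2 (Robust mean estimation [1, Section 4]).** In Setting A below with $\mathcal G\subseteq\mathcal G_{\rm cov}$ and $n=\tilde\Omega(d)$, iterative filtering returns in polynomial time a point $z_0$ such that $\|z_0-c\|\le C(1+\rho)$ with probability at least $0.99$.

## 3 Lifted Outlier-Robust WDRO

We work in the finite-sample model of [1] with $p=1$, which gives the strongest adversary among all orders $p\ge1$.

**Setting A:** Fix $\rho\ge0$, $\varepsilon\in(0,1/12]$, $n\ge2$ and a family $\mathcal G$.

1. Nature selects $\mu\in\mathcal G$ and draws $Z_1,\dots,Z_n$ independently from $\mu$.
2. Having seen them, Nature reveals points $\tilde Z_1,\dots,\tilde Z_n$ such that $\frac1n\sum_{i\in I}\|\tilde Z_i-Z_i\|\le\rho$ for some $I\subseteq[n]$ with $|I|\ge(1-\varepsilon)n$.
3. The learner selects $\hat\theta\in\Theta$ and suffers $F(\hat\theta)-F(\theta_\star)$, where $F(\theta)=\mathbb E_\mu[\ell_\theta]$ and $\theta_\star$ minimizes $F$.

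A subscript $\star$ denotes evaluation at $\theta_\star$. We make two assumptions on the losses.

**Assumption 1 (Lifted concavity).** We have

$$\ell_\theta(z)=\max_{y\in Y}\ \bar\ell_\theta\big(y,A(y)z\big),$$

where:

- $Y=\{y:\Gamma(y)\succeq0\}$ is compact, $\Gamma$ is an affine map into symmetric $r\times r$ matrices, and $\Gamma(y)\succ0$ for some $y$;
- $A(y)\in\mathbb R^{m\times d}$ is affine in $y$;
- $\bar\ell_\theta:Y\times\mathbb R^m\to\mathbb R$ is continuous and concave, and its values are convex in $\theta$.

**Assumption 2 (Parametric family).** The set $\Theta\subset\mathbb R^s$ is compact and convex, and each $\ell_\theta$ is $\mu$-integrable. For all $y$ and $z$, the map $\theta\mapsto\bar\ell_\theta(y,A(y)z)$ is $\beta(z)$-Lipschitz, where $\operatorname{diam}(\Theta)\,\mathbb E_\mu[\beta]\le\bar\beta$.

The bound $\bar\beta$ enters only through its logarithm. We think of $y$ as indexing the pieces of the loss.

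The function $e\mapsto\max_y\bar\ell_\theta(y,A(y)z+e)$ is finite and concave. Fix a supergradient $v_\theta(z)$ of it at $e=0$, so that

$$\bar\ell_\theta\big(y,A(y)z+e\big)\le\ell_\theta(z)+\langle v_\theta(z),e\rangle\qquad\text{for all }y\in Y,\ e\in\mathbb R^m.\tag{3}$$

We call the vectors $A(y)^\top v_\theta(z)$ the *slopes* of $\ell_\theta$. Fix also a compact, convex, semidefinite representable set $\mathcal B\subset\mathbb R^m$ that contains $A(y)u$ whenever $y\in Y$ and $\|u\|\le1$. Define

$$\|u\|_\theta=\sup_{y,z}\big|\langle A(y)^\top v_\theta(z),u\rangle\big|,\qquad w_\theta=\mathbb E\|G\|_\theta,\qquad L_\theta=\sup_z\max_{e\in\mathcal B}\langle v_\theta(z),e\rangle .$$

Taking $e=A(y)(z'-z)$ in (3) gives

$$|\ell_\theta(z')-\ell_\theta(z)|\le\|z'-z\|_\theta\le L_\theta\|z'-z\|.\tag{4}$$

**Example 1 (Maxima of concave functions).** Let $\ell_\theta=\max_{j\in[J]}\ell_{\theta,j}$, with each piece concave and Lipschitz in $z\in\mathbb R^d$ and convex in $\theta$. This is the structure used for the reformulations in [1, 4]. Take $Y$ to be the simplex, parametrized by $J-1$ coordinates, and set $A(y)z=(y_1z,\dots,y_Jz)$, so that $m=Jd$. Let $\bar\ell_\theta(y,x)=\sum_jy_j\ell_{\theta,j}(x_j/y_j)$, extended by continuity. Then $v_\theta(z)$ lists supergradients of the pieces at $z$. With $\mathcal B=\{e:\sum_j\|e_j\|\le1\}$, we get $L_\theta=\max_j\|\ell_{\theta,j}\|_{\rm Lip}$.

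**Example 2 (Two-stage conic programs).** Let $\ell_\theta(z)=\max_{y\in Y}f(y,\theta,z)$, with $f$ affine in each argument. This is the dual form of a linear, second-order cone or semidefinite recourse problem with fixed recourse and a bounded dual feasible set. We can write $f(y,\theta,z)=f(y,\theta,0)+\langle(1,\theta),A(y)z\rangle$. Assumption 1 then holds with $m=s+1$ and $v_\theta=(1,\theta)$, regardless of the number of extreme points of $Y$.

**Remark 1 (Choice of $\mathcal B$).** In Example 2, the convex hull of the vectors $A(y)u$ gives $L_\theta=\|\ell_\theta\|_{\rm Lip}$. This hull can be intractable. The same obstacle affects standard WDRO, which for convex losses is Lipschitz regularization [4]. Lemma 3 gives an explicit tractable $\mathcal B$ for which $L_\theta\lesssim w_\theta$ always holds.

**The ambiguity set.** Fix an even $t$, a tolerance $\gamma>0$, and a possibly data-dependent point $z_0$ with $\|z_0-c\|\le R$. For a large absolute constant $C_0$, set

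$$\eta=\frac{C_0}{n}\Big(s\log\big(2+\bar\beta/\gamma\big)+\log n\Big),\qquad\kappa=4\varepsilon+6\eta+\frac{C_0\,m^{t/2}\log n}{n}.$$

We assume throughout that $\kappa<1$.

Let $\mathcal S$ be a set of SoS forms of degree $t$ in a variable $v\in\mathbb R^m$. The ambiguity set $\mathcal U(\mathcal S)$ consists of the probability measures $\sum_{i=0}^nq_i\delta_{(y_i,x_i)}$ on $Y\times\mathbb R^m$ that satisfy the following conditions for some $\pi\in[0,4]^n$, $\rho_1,\dots,\rho_n\ge0$, $\xi_0,\dots,\xi_n\in\mathbb R^m$ and $P\in\mathcal S$.

- **(a) Weights.** $q_0=\kappa$, and $nq_i\le\pi_i$ for $i\in[n]$, where $\frac1n\sum_i\pi_i\le1$ and $\frac1n\sum_i(\pi_i-1)^2\le9\eta$.
- **(b) Transport.** $x_i-A(y_i)\tilde Z_i\in\rho_i\mathcal B$ for $i\in[n]$, and $\sum_{i=1}^nq_i\rho_i\le4\rho$.
- **(c) Moments.** $x_i-A(y_i)z_0-\xi_i\in R\,\mathcal B$ for $0\le i\le n$, and $\sum_{i=0}^nq_i\langle v,\xi_i\rangle^t\preceq17P(v)$.

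Conditions (a) and (b) play the role of the $\mathsf W_1^\varepsilon$ ball. Atom $0$ carries the mass that moves for free, and $\pi$ absorbs sampling error. Condition (c) replaces membership in $\mathcal G$. Our procedure solves

$$\min_{\theta\in\Theta}\ \hat F(\theta),\qquad\hat F(\theta)=\sup_{\nu\in\mathcal U(\mathcal S)}\mathbb E_\nu[\bar\ell_\theta].\tag{5}$$

It remains to choose $\mathcal S$. Put $\bar\Gamma=\operatorname{diag}(1,\Gamma)$. Let $\mathcal M_t$ be the set of positive functionals $M$ on polynomials in $y$ of degree at most $t$ such that

$$M[1]=1,\qquad M\big[\bar\Gamma(y)^{\otimes t}\big]\succeq0,$$

where $M$ is applied entrywise. Evaluation at any point of $Y$ belongs to $\mathcal M_t$. The learner draws $N=\lceil(C_0m)^t\log(2d)\rceil$ independent standard Gaussian vectors $G_j\in\mathbb R^d$ and uses

$$\mathcal S_G=\bigg\{v\mapsto\frac{4\sigma^t}{N}\sum_{j=1}^NM_j\big[\langle v,A(y)G_j\rangle^t\big]\ :\ M_1,\dots,M_N\in\mathcal M_t\bigg\}.$$

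### 3.1 Excess Risk Bounds

We now state the main result. Proofs for this section appear in Appendix B.

**Theorem 1 (Width bound).** Consider Setting A with $\mathcal G=\mathcal G_t(\sigma)$, under Assumptions 1 and 2. Let $\hat\theta$ solve (5) with $\mathcal S=\mathcal S_G$ to accuracy $\gamma$. With probability at least $0.96$,

$$F(\hat\theta)-F(\theta_\star)\lesssim L_\star(\rho+\kappa R)+\sigma\big(w_\star+\sqrt t\,L_\star\big)\big(\kappa^{1-1/t}+\sqrt\eta\big)+\gamma .$$

For $t=2$, the factor $\kappa^{1-1/t}+\sqrt\eta$ is of order $\sqrt\varepsilon+\tilde O\big(\sqrt{(m+s)/n}\big)$. Larger values of $t$ use more samples and improve the dependence on $\varepsilon$.

**Corollary 1 (Risk bounds for $\mathcal G_{\rm subG}$).** Let $\mathcal G=\mathcal G_{\rm subG}$. Take $\sigma$ from Proposition 1, and $z_0$ and $R$ from Proposition 2. If $n=\tilde\Omega\big(d+m^{t/2}/\varepsilon+s/\varepsilon^{2-2/t}\big)$, then with probability at least $0.95$,

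$$F(\hat\theta)-F(\theta_\star)\lesssim L_\star\rho+\big(w_\star+\sqrt t\,L_\star\big)\varepsilon^{1-1/t}+\gamma .$$

For $t=2\lceil\log(1/\varepsilon)\rceil$, the right side is of order $L_\star\rho+\varepsilon\big(w_\star+L_\star\sqrt{\log(1/\varepsilon)}\big)+\gamma$.

Substituting $w_\star\le\sqrt d\,L_\star$ recovers the population-level sub-Gaussian rate of [1]. The finer rate is optimal for each prescribed set of slopes.

**Proposition 3 (Lower bound).** Let $\mathcal D\subset\mathbb R^d$ be compact and symmetric. Write $\|z\|_{\mathcal D}=\max_{a\in\mathcal D}\langle a,z\rangle$, $w=\mathbb E\|G\|_{\mathcal D}$ and $L=\max_{a\in\mathcal D}\|a\|$. In Setting A with $\mathcal G=\mathcal G_{\rm subG}$, there is $b\ge0$ such that, for the losses $\ell_\theta(z)=\theta(\|z\|_{\mathcal D}-b)$ with $\theta\in[0,1]$, every decision rule has worst-case expected excess risk

$$\gtrsim L\rho+\varepsilon\big(w+L\sqrt{\log(1/\varepsilon)}\big).$$

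The growth of the cost with $t$ is also expected. Already for sub-Gaussian mean estimation, statistical query lower bounds indicate that efficient algorithms with error $\varepsilon^{1-1/t}$ need $d^{\Omega(t)}$ samples; see [14, Remark 1.4].

Next we show that the two standard approaches cannot yield Corollary 1.

**Proposition 4 (Limits of filtering and of moments).** Let $\rho=0$.

1. Suppose $\varepsilon n$ is an integer, and fix any rule that assigns probability weights $p_i$ to the observed points. For $\mu=\mathcal N(0,I_d)$, there are an adversary and a maximum $\ell$ of at most $n$ linear $1$-Lipschitz functions such that
$$\mathbb E\sum_ip_i\ell(\tilde Z_i)-\mathbb E_\mu[\ell]\ge\varepsilon\sqrt d-C\sqrt{\log n}.$$
2. Identify $\mathbb R^d$ with the $a\times a$ matrices, and fix $t_0\ge2$. Let $\mathcal G$ consist of the laws with $\mathbb E_\mu\langle u,Z-c\rangle^j\preceq\mathbb E\langle u,G\rangle^j$ for all even $j\le t_0$. For some $b$ and the losses $\theta(\|z\|_{\rm op}-b)$ with $\theta\in[0,1]$, every decision rule has worst-case expected excess risk $\gtrsim\varepsilon\sqrt{d/t_0}$.

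The losses in these two statements have widths $O(\sqrt{\log n})$ and $O(d^{1/4})$, respectively. Problem (5) avoids the first obstruction because its worst-case weights depend on the loss. It avoids the second because the comparison theorem uses the full tails of $\mu$, even when $t=2$.

### 3.2 Statistical Guarantees

Theorem 1 combines two results. Call $\mathcal S$ an *envelope* for a law $\mu$ with finite $t$-th moments if, for every measurable $y:\mathbb R^d\to Y$, some $P\in\mathcal S$ satisfies

$$\mathbb E_\mu\big\langle v,A(y(Z))(Z-c)\big\rangle^t\preceq P(v).$$

No regularity is required of $y(\cdot)$. This matters because the active piece of a loss is typically a discontinuous function of the data.

**Theorem 2 (Gaussian envelope).** With probability at least $0.99$ over $G_1,\dots,G_N$, the set $\mathcal S_G$ is an envelope for every $\mu\in\mathcal G_t(\sigma)$. Moreover, all $P\in\mathcal S_G$ and $v\in\mathbb R^m$ satisfy

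$$P(v)\le\frac{4\sigma^t}{N}\sum_{j=1}^N\max_{y\in Y}\langle v,A(y)G_j\rangle^t.\tag{6}$$

The relaxation $\mathcal M_t$ may be very loose for general polynomials on $Y$. Inequality (6) says that it loses nothing in any single direction $v$, and the risk bound uses only one direction. For the envelope property, we show that every dual witness of a violation defines a seminorm on the data space. The definition of $\mathcal G_t(\sigma)$ then rules that witness out.

**Theorem 3 (Guarantees from an envelope).** Consider Setting A under Assumptions 1 and 2, and let $\mathcal S$ be an envelope for $\mu$. Put

$$\tau_\star=\|\ell_\star-\ell_\star(c)\|_{L^t(\mu)}+\sup_{P\in\mathcal S}P\big(v_\star(c)\big)^{1/t}.$$

With probability at least $0.98$ over the clean sample, the following hold for every admissible corruption and every $z_0$ with $\|z_0-c\|\le R$:

1. $F(\theta)\le\hat F(\theta)+\gamma$ for all $\theta\in\Theta$;
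2. $\hat F(\theta_\star)-F(\theta_\star)\lesssim L_\star(\rho+\kappa R)+\tau_\star\big(\kappa^{1-1/t}+\sqrt\eta\big)$.

By the first item, the value of (5) certifies out-of-sample performance, although $\mu$ may be far from the sample in Wasserstein distance. The theorem also applies to heavy-tailed data.

**Corollary 2 (Risk bound for $\mathcal G_{\rm cov}$).** Consider Setting A with $\mathcal G=\mathcal G_{\rm cov}$ and $n=\tilde\Omega(d)$, and losses as in Example 1 that satisfy Assumption 2. Take $z_0$ and $R$ from Proposition 2. Let $\hat\theta$ solve (5) to accuracy $\gamma$ with $t=2$ and

$$\mathcal S=\Big\{v\mapsto\sum_{j=1}^Jv_j^\top H_jv_j\ :\ H_j\succeq0,\ \sum_jH_j\preceq I_d\Big\}.$$

If the pieces of $\ell_\star$ depend on $k$ common linear features, then with probability at least $0.97$,

$$F(\hat\theta)-F(\theta_\star)\lesssim L_\star\Big(\rho+\sqrt{k\varepsilon}+\tilde O\big(\sqrt{k(Jd+s)/n}\big)\Big)+\gamma .$$

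For parametric families, this replaces the sampling rates $n^{-1/d}$ of [1] and $n^{-1/(k\vee2)}$ of [2] by $n^{-1/2}$, up to logarithms.

### 3.3 Tractable Reformulations and Computation

We pass to the weighted variables $\hat y_i=q_iy_i$, $\hat x_i=q_ix_i$ and $\hat\rho_i=q_i\rho_i$. Write $\hat A_i=A(\hat y_i)+(q_i-1)A(0)$, which is linear in $(q_i,\hat y_i)$. The variables $\Xi_i$ below are positive functionals on polynomials of degree at most $t$ in $\xi\in\mathbb R^m$.

**Theorem 4 (Convex reformulation).** Under Assumption 1 with $\mathcal S=\mathcal S_G$,

$$\hat F(\theta)=\left\{\begin{array}{cll}\sup&\sum_{i=0}^nq_i\,\bar\ell_\theta(\hat y_i/q_i,\ \hat x_i/q_i)\\[3pt]
\text{s.t.}&q\ge0,\quad\sum_iq_i=1,\quad\pi\in[0,4]^n,\quad(q,\pi)\text{ satisfy (a)}\\[3pt]
&\hat\rho_i\ge0,\quad\hat x_i-\hat A_i\tilde Z_i\in\hat\rho_i\mathcal B&i\in[n]\\[3pt]
&\hat y_i\in q_iY,\quad\Xi_i[1]=q_i,\quad\hat x_i-\hat A_iz_0-\Xi_i[\xi]\in q_iR\,\mathcal B&0\le i\le n\\[3pt]
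&\sum_i\hat\rho_i\le4\rho,\quad M_1,\dots,M_N\in\mathcal M_t\\[3pt]
&\sum_{i=0}^n\Xi_i\big[\langle v,\xi\rangle^t\big]\preceq\frac{68\sigma^t}N\sum_{j=1}^NM_j\big[\langle v,A(y)G_j\rangle^t\big],\end{array}\right.$$

where objective terms with $q_i=0$ are zero. The constraints do not involve $\theta$. They are semidefinite, of total size $n(Cmr)^{O(t)}\log(2d)$, together with $2n+1$ copies of the description of $\mathcal B$. The objective is concave in the variables and convex in $\theta$. In Example 2 it is linear in the variables, so $\hat F(\theta)$ is the value of a semidefinite program.

Thus (5) is a convex–concave saddle problem of polynomial size for each fixed $t$. As is customary for conic reformulations, we call such a problem tractable and do not track bit complexity.

## 4 Losses of Small Width

We illustrate the gain over counting features.

**Many pieces.** In Example 1, suppose each piece depends on its own $k_0$ linear features. Then $w_\theta\le L_\theta(\sqrt{k_0}+\sqrt{2\log J})$, while the loss can have $\min\{Jk_0,d\}$ features. For regression with $k$ responses under the $\ell_\infty$ loss, the factor $\sqrt k$ becomes $\sqrt{\log(2k)}$.

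**Spectral losses.** Let $z=(z_1,z_2)$ be a pair of $a\times a$ matrices, and consider $\ell_\theta(z)=\|\theta z_1-z_2\|_{\rm op}$. This loss has infinitely many pieces and $k=a^2$ features. It falls under Example 2, with $L_\theta\le\sqrt2\,\|\ell_\theta\|_{\rm Lip}$ and $w_\theta\le2k^{1/4}L_\theta$. The factor $\sqrt k$ becomes $k^{1/4}$.

**Regression in general norms.** For norm losses, the width is comparable to the risk itself, which turns Theorem 1 into a relative guarantee.

**Corollary 3 (Relative error).** Let $\ell_\theta(z)=\|T(\theta)z+b(\theta)\|_X$, where $T$ and $b$ are affine and the dual unit ball of $\|\cdot\|_X$ is a linear image of a set $Y$ as in Assumption 1. In Setting A, let $\mu$ be log-concave with covariance $I_d$, where $d\ge2$ and $n=\tilde\Omega(d)$, and let Assumption 2 hold. Apply Theorem 1 with $t=2$, $\sigma=C\log d$, the set $\mathcal B$ of Lemma 3, and $z_0$ and $R$ from Proposition 2. With probability at least $0.95$,

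$$F(\hat\theta)\le\big(1+C\rho\log d+C\sqrt\kappa\,\log^2d\big)F(\theta_\star)+C\gamma,\qquad\kappa=4\varepsilon+\tilde O(s/n).$$

This includes the multivariate $\ell_1$ regression problem of [1, Appendix G]. The reformulation there has $2^k$ pieces for $k$ responses, whereas here $Y$ is a cube with $2k$ facets.

## 5 Concluding Remarks

For sub-Gaussian data, the cost of outliers is governed by the Gaussian width of the optimal loss, and a convex program attains this cost without enlarging the Wasserstein radius for sampling. Several limitations remain. The exact minimax rate requires $t\asymp\log(1/\varepsilon)$, so its cost is quasi-polynomial as $\varepsilon\to0$. The programs are large, we have not tested them numerically, and they need upper bounds on $\rho$, $\varepsilon$, $\sigma$ and $\bar\beta$. Finally, under stronger concentration, such as a Poincaré inequality, the statistical cost of outliers does not depend on the width at all. We do not know whether that smaller cost can be attained efficiently.

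## References

[1] S. Nietert, Z. Goldfeld, S. Shafiee. Outlier-robust Wasserstein DRO. NeurIPS, 2023. arXiv:2311.05573.

[2] S. Nietert, Z. Goldfeld, S. Shafiee. Robust distribution learning with local and global adversarial corruptions. COLT, 2024. arXiv:2406.06509.

[3] T. Pittas, A. Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. arXiv:2410.17230.

[4] P. Mohajerin Esfahani, D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. Math. Program., 2018.

[5] G. A. Hanasusanto, D. Kuhn. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. Oper. Res., 2018.

[6] R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. arXiv:2009.04382.

[7] S. Li, I. Diakonikolas, J. Diakonikolas. Distributionally robust optimization with adversarial data contamination. arXiv:2507.10718.

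[8] L. Fang, J. Cheng, G. A. Hanasusanto, Y. Wang. Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731.

[9] A. Bennouna, B. Van Parys. Holistic robust data-driven decisions. arXiv:2207.09560.

[10] I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, A. Stewart. Sever: a robust meta-algorithm for stochastic optimization. ICML, 2019.

[11] C. Gao, A. Lowy, X. Zhou, S. J. Wright. Optimal rates for robust stochastic convex optimization. FORC, 2025. arXiv:2412.11003.

[12] S. B. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.

[13] P. K. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.

[14] I. Diakonikolas, S. B. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.

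[15] M. Talagrand. Regularity of Gaussian processes. Acta Math., 1987.

[16] A. Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105.

[17] A. R. Klivans, K. Stavropoulos, S. Tikhonov, A. Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655.

[18] H. D. Sherali, W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math., 1990.

[19] K. M. Anstreicher. Kronecker product constraints with an application to the two-trust-region subproblem. SIAM J. Optim., 2017.

[20] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.

[21] J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.

[22] T. M. Cover, E. Ordentlich. Universal portfolios with side information. IEEE Trans. Inf. Theory, 1996.

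[23] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

[24] P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

[25] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.

## A Preliminary Results on Positive Functionals and Reweighting

**Lemma 1 (Positive functionals).** Let $\Xi$ be a positive functional on polynomials in $\xi$ of degree at most $t$.

1. If $p(v,\xi)$ is a form of degree $t/2$ in $v$ and has degree at most $t/2$ in $\xi$, then $\Xi[p^2]$ is an SoS form in $v$.
2. If $\Xi[1]=q>0$ and $\bar\xi=\Xi[\xi]/q$, then $q\langle v,\bar\xi\rangle^t\preceq\Xi[\langle v,\xi\rangle^t]$.

*Proof.* Write $p=\sum_\alpha p_\alpha(v)\xi^\alpha$. Then $\Xi[p^2]=\sum_{\alpha,\alpha'}\Xi[\xi^{\alpha+\alpha'}]\,p_\alpha p_{\alpha'}$. The coefficient matrix is positive semidefinite, which proves the first claim.

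The binary form $a^t-b^t-tb^{t-1}(a-b)$ is nonnegative by convexity. Every nonnegative binary form is a sum of squares of forms. Substitute $a=\langle v,\xi\rangle$ and $b=\langle v,\bar\xi\rangle$, and apply the first claim. The last term vanishes under $\Xi$. ∎

**Lemma 2 (Products of affine functions).** If $f_1,\dots,f_t$ are affine, $|f_i|\le1$ on $Y$, and $M\in\mathcal M_t$, then $|M[f_1\cdots f_t]|\le1$. In particular, $\mathcal M_t$ is compact.

*Proof.* By strict feasibility and semidefinite duality, every affine function that is nonnegative on $Y$ equals $\langle Q,\bar\Gamma(y)\rangle$ for some $Q\succeq0$. A product of $t$ such functions equals $\langle Q_1\otimes\dots\otimes Q_t,\bar\Gamma(y)^{\otimes t}\rangle$, so $M$ is nonnegative on it. Hence the numbers

$$p_\chi=M\Big[\prod_{i=1}^t\frac{1+\chi_if_i}2\Big],\qquad\chi\in\{\pm1\}^t,$$

are nonnegative. They sum to $M[1]=1$, and $M[f_1\cdots f_t]=\sum_\chi\chi_1\cdots\chi_t\,p_\chi$. This proves the bound.

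Since $Y$ is bounded, each monomial of degree at most $t$ is a multiple of such a product. So $\mathcal M_t$ is bounded, and it is closed by definition. ∎

**Lemma 3 (A default transport set).** Let $\mathcal B$ be the set of vectors $M[A(y)u]$, where $M$ ranges over the positive functionals on quadratic polynomials in $(y,u)$ with

$$M[1]=1,\qquad M[\bar\Gamma(y)^{\otimes2}]\succeq0,\qquad M[\|u\|^2]\le1.$$

Then $\mathcal B$ meets the requirements of Section 3, and $L_\theta\lesssim w_\theta$ for all $\theta$.

*Proof.* The constraints are semidefinite. They bound the diagonal of the moment matrix, by Lemma 2, so $\mathcal B$ is compact. Point evaluations show that $\mathcal B$ contains the required vectors. For $v=v_\theta(z)$, Cauchy–Schwarz and Lemma 2 give

$$\langle v,M[A(y)u]\rangle^2\le M\big[\|A(y)^\top v\|^2\big]=\mathbb E\,M\big[\langle v,A(y)G\rangle^2\big]\le\mathbb E\|G\|_\theta^2\lesssim w_\theta^2 .$$

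The last step is the equivalence of the Gaussian moments of a seminorm. ∎

**Lemma 4 (Trimming).** Let $V_1,\dots,V_n\in\mathbb R^D$ be i.i.d. with finite $H=\mathbb E[V_1V_1^\top]$, and let $u>0$. With probability at least $1-e^{-u}$, there is $\omega\in[0,1]^n$ with

$$\sum_i(1-\omega_i)\le C(D\log n+u),\qquad\frac1n\sum_i\omega_iV_iV_i^\top\preceq4H .$$

*Proof.* The sets $\{V:\langle g,V\rangle^2>a\}$ form a class of VC dimension $O(D)$. By the relative deviation inequality [25, Theorem 5.1], with probability at least $1-e^{-u}$, the empirical measure of each such set is at most twice its probability plus $\Delta=C(D\log n+u)/n$. Integrating over $a\in[0,1]$ gives

$$\frac1n\sum_i\min\{1,\langle g,V_i\rangle^2\}\le2g^\top Hg+\Delta\qquad\text{for all }g .$$

Average this over $g\sim\mathcal N(0,Q)$. For a standard normal $\zeta$ and $a\ge0$, we have $\mathbb E\min\{1,a\zeta^2\}\ge\min\{1,a\}\,\mathbb E\min\{1,\zeta^2\}\ge\frac12\min\{1,a\}$. Hence

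$$\frac1n\sum_i\min\{1,V_i^\top QV_i\}-4\langle Q,H\rangle\le2\Delta\qquad\text{for all }Q\succeq0 .$$

The left side is the minimum over $\omega\in[0,1]^n$ of

$$\frac1n\sum_i(1-\omega_i)+\Big\langle Q,\ \frac1n\sum_i\omega_iV_iV_i^\top-4H\Big\rangle .$$

By the minimax theorem, a single $\omega$ makes this at most $2\Delta$ for all $Q\succeq0$. Taking $Q=0$ gives the first conclusion. Scaling $Q$ to infinity gives the second. ∎

**Lemma 5 (Reweighting).** Let $U_1,\dots,U_n$ be i.i.d., nonnegative and integrable. Let $u>0$ and $n\eta\ge u+\log(n+1)$. With probability at least $1-e^{-u}$, there is $\pi\in[0,4]^n$ with

$$1-5\eta\le\frac1n\sum_i\pi_i\le1,\qquad\frac1n\sum_i(\pi_i-1)^2\le9\eta,\qquad\frac1n\sum_i\pi_iU_i\le\mathbb EU_1 .$$

*Proof.* If $\mathbb EU_1=0$, take $\pi_i=1$. Otherwise normalize so that $\mathbb EU_1=1$, and set $W(\lambda)=\prod_i(1-\lambda+\lambda U_i)$ for $\lambda\in[0,1]$.

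The function $W$ is a nonnegative combination of the functions $\lambda^j(1-\lambda)^{n-j}$. Each of these is at most $\binom nj^{-1}$, which is $n+1$ times its integral. Therefore $\mathbb E\max W\le(n+1)\int_0^1\mathbb EW(\lambda)\,d\lambda=n+1$. By Markov's inequality, $\log\max W\le n\eta$ with probability at least $1-e^{-u}$.

Let $\lambda$ be a maximizer. Since $W(\lambda)\ge W(0)=1$, the numbers $x_i=(1-\lambda+\lambda U_i)^{-1}$ are finite and positive. The derivatives of $\log W$ from $\lambda$ toward $0$ and toward $1$ are nonpositive, which means that $\sum_ix_i\le n$ and $\sum_ix_iU_i\le n$. We also have $-\sum_i\log x_i\le n\eta$. The inequalities $x\ge1+\log x$ and $(\sqrt x-1)^2\le x-1-\log x$ now give

$$\frac1n\sum_ix_i\ge1-\eta,\qquad\frac1n\sum_i(\sqrt{x_i}-1)^2\le\eta .$$

Set $\pi_i=\min\{x_i,4\}$. Then $x_i-\pi_i\le4(\sqrt{x_i}-1)^2$ and $(\pi_i-1)^2\le9(\sqrt{x_i}-1)^2$, and the claims follow. ∎

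## B Proofs for Section 3

### B.1 Proof of Theorem 1 and Corollary 1

We use Theorems 2 and 3, which are proved below. By (4) and Gaussian concentration,

$$\big(\mathbb E\|G\|_\star^t\big)^{1/t}\lesssim w_\star+\sqrt t\,L_\star .$$

By (4) and the definition of $\mathcal G_t(\sigma)$, we have $\mathbb E_\mu|\ell_\star-\ell_\star(c)|^t\le\sigma^t\,\mathbb E\|G\|_\star^t$. By (6) and Markov's inequality, with probability at least $0.99$,

$$\sup_{P\in\mathcal S_G}P\big(v_\star(c)\big)\le\frac{4\sigma^t}N\sum_j\|G_j\|_\star^t\le400\,\sigma^t\,\mathbb E\|G\|_\star^t .$$

Thus, with probability at least $0.98$, the set $\mathcal S_G$ is an envelope and $\tau_\star\lesssim\sigma(w_\star+\sqrt tL_\star)$. Condition on such $G_1,\dots,G_N$ and apply Theorem 3. Its first item gives

$$F(\hat\theta)\le\hat F(\hat\theta)+\gamma\le\hat F(\theta_\star)+2\gamma,$$

and its second item completes the proof of Theorem 1.

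For the corollary, $\sigma\lesssim1$ and $R\lesssim1+\rho$. The sample size ensures that $\kappa\le5\varepsilon$ and $\sqrt\eta\le\varepsilon^{1-1/t}$. Finally, $\varepsilon^{-1/t}\le\sqrt e$ when $t\ge2\log(1/\varepsilon)$. ∎

### B.2 Proof of Proposition 3

Choose a unit vector $u$ with $\|u\|_{\mathcal D}=L$, and consider the three laws

$$\delta_{\rho u},\qquad\big(1-\tfrac\varepsilon2\big)\delta_0+\tfrac\varepsilon2\,\mathcal N(0,I_d/4),\qquad\big(1-\tfrac\varepsilon2\big)\delta_0+\tfrac\varepsilon2\operatorname{Unif}\big\{\pm\sqrt{\log(1/\varepsilon)}\,u\big\}.$$

All three lie in $\mathcal G_{\rm subG}$. Their expectations of $\|Z\|_{\mathcal D}$ are $L\rho$, $\varepsilon w/4$ and $\frac12\varepsilon L\sqrt{\log(1/\varepsilon)}$. Let $\mu_1$ attain the largest of these values, and call that value $2b$.

Under $\mu_1$, Nature can turn every observation into $0$ with probability at least $1/2$. For the two mixtures, this follows from Markov's inequality for the number of nonzero samples. Let $\bar\theta$ be the expected output of the rule on the all-zero sample. Under $\delta_0$, we have $F(\theta)=-b\theta$, and the expected excess risk is $b(1-\bar\theta)$. Under $\mu_1$, we have $F(\theta)=b\theta$, and it is at least $b\bar\theta/2$. One of the two is at least $b/3$. ∎

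### B.3 Proof of Proposition 4

For the first item, replace a uniformly random set $O$ of $\varepsilon n$ samples by fresh Gaussian vectors, and set

$$\ell(z)=\max\Big\{0,\ \max_{i\in O}\langle\tilde Z_i,z\rangle/\|\tilde Z_i\|\Big\}.$$

The observed sample is i.i.d. Gaussian and independent of $O$. Hence

$$\mathbb E\sum_ip_i\ell(\tilde Z_i)\ge\mathbb E\sum_{i\in O}p_i\|\tilde Z_i\|\ge\varepsilon\,\mathbb E\min_i\|\tilde Z_i\|\ge\varepsilon\big(\sqrt d-1-\sqrt{2\log n}\big).$$

Fix a realization of $O$ and $(\tilde Z_i)_{i\in O}$ for which the conditional expectation satisfies the same bound. This fixes both the adversary and the loss, and $\mathbb E_\mu[\ell]\le\sqrt{2\log n}$.

For the second item, let $W=gh^\top/\sqrt{t_0}$ for independent standard Gaussian vectors $g,h\in\mathbb R^a$. By Wick's formula, for even $j$, the form $\mathbb E\langle u,gh^\top\rangle^j$ is a sum of $((j-1)!!)^2$ products of traces of powers of $u^\top u$. Each product equals $\langle u^{\otimes j/2},\Pi u^{\otimes j/2}\rangle$ for a permutation matrix $\Pi$, and

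$$\|u\|^j-\langle u^{\otimes j/2},\Pi u^{\otimes j/2}\rangle=\tfrac12\big\|u^{\otimes j/2}-\Pi u^{\otimes j/2}\big\|^2$$

is SoS. Since $(j-1)!!\le t_0^{j/2}$ for $j\le t_0$, the mixture $\mu_1=(1-\frac\varepsilon2)\delta_0+\frac\varepsilon2\operatorname{Law}(W)$ lies in $\mathcal G$. Moreover, $\mathbb E\|W\|_{\rm op}=(\mathbb E\|g\|)^2/\sqrt{t_0}\gtrsim\sqrt{d/t_0}$. Repeat the argument of Appendix B.2 with this $\mu_1$. ∎

### B.4 Proof of Theorem 2

Inequality (6) follows from Lemma 2, applied to $t$ copies of $y\mapsto\langle v,A(y)G_j\rangle$ after rescaling. To prove the envelope property, define for each linear functional $\Lambda$ on forms of degree $t$ in $v$

$$f_\Lambda(z)=\max_{M\in\mathcal M_t}\Lambda M\big[\langle v,A(y)z\rangle^t\big].$$

Here $M$ acts on $y$, and $\Lambda$ acts on the resulting form in $v$.

**Step 1: if $\Lambda$ is positive, then $f_\Lambda^{1/t}$ is a seminorm.** Fix $M$, and let $p(z)=\Lambda M[\langle v,A(y)z\rangle^t]$. By Lemma 1, $p\ge0$, and for all $z,u$,

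$$u^\top\nabla^2p(z)\,u=t(t-1)\,\Lambda M\Big[\big(\langle v,A(y)z\rangle^{t/2-1}\langle v,A(y)u\rangle\big)^2\Big]\ge0 .$$

Taking the maximum over $M$, we see that $f_\Lambda$ is finite, convex, nonnegative, even and homogeneous of degree $t$. Its $t$-th root is the gauge of the symmetric convex set $\{f_\Lambda\le1\}$, and hence is a seminorm.

**Step 2: with probability at least $0.99$,**

$$\mathbb Ef_\Lambda(G)\le\frac4N\sum_{j=1}^Nf_\Lambda(G_j)\qquad\text{for all positive }\Lambda.\tag{7}$$

The space of all functionals $\Lambda$ has dimension at most $m^t$. Equip it with the seminorm

$$[\Lambda]=\max_{M\in\mathcal M_t,\ \|u\|\le1}\big|\Lambda M[\langle v,A(y)u\rangle^t]\big| .$$

Then $|f_\Lambda(z)-f_{\Lambda'}(z)|\le[\Lambda-\Lambda']\,\|z\|^t$.

For positive $\Lambda$, the seminorm $f_\Lambda^{1/t}$ has maximum $[\Lambda]^{1/t}$ on the unit ball. It therefore dominates $|\langle a,\cdot\rangle|$ for some $a$ with $\|a\|^t=[\Lambda]$, and so $[\Lambda]\le\mathbb Ef_\Lambda(G)$. By homogeneity, it suffices to prove (7) on

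$$\mathcal K=\{\Lambda\text{ positive}:\mathbb Ef_\Lambda(G)=1\},$$

which lies in the unit ball of $[\,\cdot\,]$. Put $\zeta=(td)^{-t/2}/800$, and choose a $\zeta$-net $\mathcal K'\subseteq\mathcal K$ with at most $(3/\zeta)^{m^t}$ elements.

Gaussian hypercontractivity gives $\|\varphi(G)\|_{L^{2t}}\le\sqrt3\,\|\varphi(G)\|_{L^t}$ for every seminorm $\varphi$. By Step 1, $\mathbb Ef_\Lambda(G)^2\le3^t$ on $\mathcal K$. The lower tail inequality for sums of nonnegative variables then yields

$$\mathbb P\Big(\frac1N\sum_jf_\Lambda(G_j)<\frac12\Big)\le\exp\Big(-\frac N{8\cdot3^t}\Big).$$

Since $\log(3/\zeta)\lesssim t\log(td)$, for large $C_0$ the union of these events over $\mathcal K'$ has probability at most $0.005$. By Markov's inequality, $\frac1N\sum_j\|G_j\|^t\le200(td)^{t/2}$ except with probability $0.005$. Outside both exceptional events, every $\Lambda\in\mathcal K$ satisfies

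$$\frac1N\sum_jf_\Lambda(G_j)\ge\frac12-200(td)^{t/2}\zeta=\frac14,$$

which proves (7).

**Step 3: separation.** Assume (7). Fix $\mu\in\mathcal G_t(\sigma)$ and a measurable $y(\cdot)$, and let $Q(v)=\mathbb E_\mu\langle v,A(y(Z))(Z-c)\rangle^t$.

The set $\mathcal S_G$ is convex, and it is compact by Lemma 2. Hence $\{Q':Q'\preceq P\text{ for some }P\in\mathcal S_G\}$ is closed and convex. Suppose that $Q$ lies outside this set, and let $\Lambda$ strictly separate it. The set is closed under subtracting SoS forms, so $\Lambda$ is positive. Since the $M_j$ can be chosen separately for each $j$,

$$\Lambda[Q]>\max_{P\in\mathcal S_G}\Lambda[P]=\frac{4\sigma^t}N\sum_jf_\Lambda(G_j)\ge\sigma^t\,\mathbb Ef_\Lambda(G).$$

On the other hand, evaluation at $y(Z)$ belongs to $\mathcal M_t$. Using Step 1 and the definition of $\mathcal G_t(\sigma)$,

$$\Lambda[Q]\le\mathbb E_\mu f_\Lambda(Z-c)\le\sigma^t\,\mathbb Ef_\Lambda(G).$$

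This is a contradiction. ∎

### B.5 Proof of Theorem 3

**First item.** Let $\Theta'\subseteq\Theta$ be a net of radius $\delta=\gamma\operatorname{diam}(\Theta)/(802\bar\beta)$ with at most $(1+1604\bar\beta/\gamma)^s$ points. Put $u=\log(400|\Theta'|)$, so that $u\lesssim s\log(2+\bar\beta/\gamma)$.

Fix $\theta'\in\Theta'$, and let $y(z)$ be a measurable maximizer in the definition of $\ell_{\theta'}(z)$. Write

$$X(z)=A(y(z))(z-c),\qquad Q(v)=\mathbb E_\mu\langle v,X(Z)\rangle^t .$$

Since $\mathcal S$ is an envelope, $Q\preceq P$ for some $P\in\mathcal S$. For a fresh $Z\sim\mu$, choose a number $b$ and an event $T$ of probability $\kappa$ with

$$\{\ell_{\theta'}(Z)>b\}\subseteq T\subseteq\{\ell_{\theta'}(Z)\ge b\},$$

breaking ties by independent randomization.

Apply Lemma 4 to $V_i=X(Z_i)^{\otimes t/2}$, and Lemma 5 to $U_i=(b-\ell_{\theta'}(Z_i))_+$. With probability at least $0.99$, both conclusions hold for every $\theta'\in\Theta'$, and also $\frac1n\sum_i\beta(Z_i)\le200\,\mathbb E_\mu[\beta]$. On this event we construct an element $\nu$ of $\mathcal U(\mathcal S)$ for each $\theta'$.

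*Weights.* Let $\omega$ and $\pi$ be given by the two lemmas. For large $C_0$,

$$\frac1n\sum_{i\in I}\pi_i\omega_i\ge1-5\eta-4\varepsilon-\frac4n\sum_i(1-\omega_i)\ge1-\kappa .$$

We can therefore choose $0\le q_i\le\pi_i\omega_i\mathbb 1\{i\in I\}/n$ with $\sum_{i=1}^nq_i=1-\kappa$. Set $q_0=\kappa$. Then (a) holds.

*Atoms.* For $i\in I$, set

$$y_i=y(Z_i),\qquad x_i=A(y_i)Z_i,\qquad\xi_i=X(Z_i),\qquad\rho_i=\|Z_i-\tilde Z_i\|.$$

For $i\in[n]\setminus I$, which has weight zero, use the same formulas with $\tilde Z_i$ in place of $Z_i$. Let $(y_0,x_0,\xi_0)$ be the conditional expectation of $\big(y(Z),A(y(Z))Z,X(Z)\big)$ given $T$.

Condition (b) holds because $q_i\le4/n$. Since $A$ is affine, $x_i-A(y_i)z_0-\xi_i=A(y_i)(c-z_0)\in R\,\mathcal B$ for all $0\le i\le n$.

Evaluating the matrix inequality of Lemma 4 on $v^{\otimes t/2}$ gives $\frac1n\sum_i\omega_i\langle v,X(Z_i)\rangle^t\preceq4Q$. Hence $\sum_{i=1}^nq_i\langle v,\xi_i\rangle^t\preceq16Q$. By Lemma 1,

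$$\kappa\langle v,\xi_0\rangle^t\preceq\mathbb E\big[\mathbb 1_T\langle v,X(Z)\rangle^t\big]\preceq Q .$$

So (c) holds, and $\nu=\sum_iq_i\delta_{(y_i,x_i)}$ belongs to $\mathcal U(\mathcal S)$.

*Value.* We have $\mathbb E[\mathbb 1_T\ell_{\theta'}(Z)]=\kappa b+\mathbb E_\mu(\ell_{\theta'}-b)_+$ and $\ell_{\theta'}(Z_i)\ge b-U_i$. Lemma 5 gives $\sum_{i=1}^nq_iU_i\le\mathbb E_\mu(b-\ell_{\theta'})_+$. Therefore

$$\mathbb E[\mathbb 1_T\ell_{\theta'}(Z)]+\sum_{i=1}^nq_i\ell_{\theta'}(Z_i)\ge b+\mathbb E_\mu(\ell_{\theta'}-b)_+-\mathbb E_\mu(b-\ell_{\theta'})_+=F(\theta').$$

Now take any $\theta\in\Theta$, and let $\theta'$ be a net point within distance $\delta$. Applying Jensen's inequality to atom $0$, and then Assumption 2, we obtain

$$\begin{aligned}\hat F(\theta)\ge\mathbb E_\nu[\bar\ell_\theta]&\ge\mathbb E\big[\mathbb 1_T\,\bar\ell_\theta\big(y(Z),A(y(Z))Z\big)\big]+\sum_{i=1}^nq_i\bar\ell_\theta(y_i,x_i)\\&\ge F(\theta')-\delta\Big(\mathbb E_\mu[\beta]+\frac4n\sum_i\beta(Z_i)\Big)\\&\ge F(\theta)-802\,\delta\,\mathbb E_\mu[\beta]\ \ge\ F(\theta)-\gamma .\end{aligned}$$

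**Second item.** We may assume that $L_\star$ and $\tau_\star$ are finite. Write $g=\ell_\star-\ell_\star(c)$ and $\|g\|_n=\big(\frac1n\sum_i|g(Z_i)|^t\big)^{1/t}$. By the inequalities of Markov and Chebyshev, with probability at least $0.99$,

$$\|g\|_n\le15\,\tau_\star,\qquad\frac1n\sum_ig(Z_i)\le\mathbb E_\mu[g]+\frac{15\,\tau_\star}{\sqrt n}.\tag{8}$$

Take any $\nu\in\mathcal U(\mathcal S)$. Let $O=\{0\}\cup([n]\setminus I)$, so that $\sum_{i\in O}q_i\le\kappa+4\varepsilon\le2\kappa$.

For $i\in I$, condition (b) gives $x_i-A(y_i)Z_i\in(\rho_i+\|\tilde Z_i-Z_i\|)\mathcal B$. Applying (3) at $Z_i$ and using $q_i\le4/n$,

$$\sum_{i\in I}q_i\big(\bar\ell_\star(y_i,x_i)-\ell_\star(c)\big)\le\sum_{i\in I}q_ig(Z_i)+8L_\star\rho .\tag{9}$$

For $i\in O$, condition (c) gives $x_i-A(y_i)c\in\xi_i+2R\,\mathcal B$. Apply (3) at $c$, then Hölder's inequality, and then the moment constraint evaluated at $v=v_\star(c)$. This gives

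$$\begin{aligned}\sum_{i\in O}q_i\big(\bar\ell_\star(y_i,x_i)-\ell_\star(c)\big)&\le\sum_{i\in O}q_i\langle v_\star(c),\xi_i\rangle+4\kappa RL_\star\\&\le(2\kappa)^{1-1/t}\,17^{1/t}\,\tau_\star+4\kappa RL_\star .\end{aligned}\tag{10}$$

Finally, set $\alpha_i=\pi_i-nq_i\mathbb 1\{i\in I\}$ for $i\in[n]$. By (a), $\alpha_i\in[0,4]$ and $\frac1n\sum_i\alpha_i\le2\kappa$. The Cauchy–Schwarz and Hölder inequalities yield

$$\begin{aligned}\sum_{i\in I}q_ig(Z_i)&=\frac1n\sum_i\big(1+(\pi_i-1)-\alpha_i\big)g(Z_i)\\&\le\frac1n\sum_ig(Z_i)+\Big(3\sqrt\eta+4^{1/t}(2\kappa)^{1-1/t}\Big)\|g\|_n .\end{aligned}\tag{11}$$

Combine (8)–(11), and use $\mathbb E_\mu[g]=F(\theta_\star)-\ell_\star(c)$ and $1/n\le\eta$. Taking the supremum over $\nu$ proves the claim. ∎

### B.6 Proof of Corollary 2

Given $y(\cdot)$, set $H_j=\mathbb E_\mu[y_j(Z)(Z-c)(Z-c)^\top]$. These matrices are positive semidefinite and sum to the covariance of $\mu$. By Jensen's inequality,

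$$\mathbb E_\mu\Big(\sum_jy_j(Z)\langle v_j,Z-c\rangle\Big)^2\le\sum_jv_j^\top H_jv_j .$$

Nonnegative quadratic forms are SoS, so $\mathcal S$ is an envelope.

Let $\Pi$ be the orthogonal projection onto the span of the $k$ features. Each block of $v_\star(c)$ lies in the range of $\Pi$ and has norm at most $L_\star$. Hence every $P\in\mathcal S$ satisfies $P(v_\star(c))\le L_\star^2\sum_j\operatorname{tr}(\Pi H_j)\le kL_\star^2$. Also $\mathbb E_\mu(\ell_\star-\ell_\star(c))^2\le L_\star^2\,\mathbb E_\mu\|\Pi(Z-c)\|^2\le kL_\star^2$. Thus $\tau_\star\le2\sqrt kL_\star$. Apply Theorem 3 with $m=Jd$ and $R\lesssim1+\rho$. ∎

### B.7 Proof of Theorem 4

An element of $\mathcal U(\mathcal S_G)$ gives a feasible point with the same value, by taking $\Xi_i$ to be $q_i$ times evaluation at $\xi_i$.

Conversely, take a feasible point. If $q_i>0$, divide the weighted variables by $q_i$ and set $\xi_i=\Xi_i[\xi]/q_i$. By Lemma 1, $q_i\langle v,\xi_i\rangle^t\preceq\Xi_i[\langle v,\xi\rangle^t]$. If $q_i=0$, the form $\Xi_i[\langle v,\xi\rangle^t]$ is SoS and can be dropped from the last constraint. In that case choose any $y_i\in Y$, and set $x_i=A(y_i)\tilde Z_i$, $\rho_i=0$ and $\xi_i=x_i-A(y_i)z_0$. This produces an element of $\mathcal U(\mathcal S_G)$ with the same value.

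The objective is a sum of perspectives of concave functions, and it inherits convexity in $\theta$ from $\bar\ell_\theta$. The constraints involving $Y$ and $\mathcal B$ are homogenizations of their semidefinite descriptions. Compactness ensures that these remain exact at scale zero. Condition (a) consists of linear and second-order cone constraints. Each $\Xi_i$, and the SoS inequality, needs one matrix of order at most $(m+1)^{t/2}$. Since $Y$ is bounded, $\Gamma$ is injective, so $y$ has at most $r^2$ coordinates. Each of the $N$ functionals $M_j$ therefore needs two matrices of order at most $(r+1)^t$. Summing these sizes gives the stated bound. ∎

## C Proofs for Section 4

### C.1 Width Calculations

In the first example, let $\Pi_j$ project onto the span of the features of piece $j$. Then $\|u\|_\theta\le L_\theta\max_j\|\Pi_ju\|$. Gaussian concentration gives $\mathbb E\max_j\|\Pi_jG\|\le\sqrt{k_0}+\sqrt{2\log J}$.

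In the second example, let $Y$ consist of the positive semidefinite $2a\times2a$ matrices of trace at most $2$. The off-diagonal block $y_{12}$ ranges over the nuclear norm unit ball, so $\ell_\theta(z)=\max_{y\in Y}\langle y_{12},\theta z_1-z_2\rangle$. Here $A(y)z=(-\langle y_{12},z_2\rangle,\ y_{12}z_1^\top)$. We may take $\mathcal B$ to be the product of $[-1,1]$ and the nuclear norm unit ball. This gives $L_\theta=1+\|\theta\|_{\rm op}$, while $\|\ell_\theta\|_{\rm Lip}=(1+\|\theta\|_{\rm op}^2)^{1/2}$. A standard Gaussian $a\times a$ matrix has expected spectral norm at most $2\sqrt a$, so $w_\theta\le2\sqrt a\,L_\theta$. ∎

### C.2 Proof of Corollary 3

The losses fall under Example 2, with $m=s+1$ and $\|u\|_\theta=\|T(\theta)u\|_X$. By the triangle inequality and Jensen's inequality,

$$\mathbb E_\mu\|Z-c\|_\star\le F(\theta_\star)+\ell_\star(c)\le2F(\theta_\star).$$

Proposition 1 then gives $w_\star\lesssim F(\theta_\star)\log d$, and Lemma 3 gives $L_\star\lesssim w_\star$. Substitute these bounds into Theorem 1, with $\sigma\lesssim\log d$, $R\lesssim1+\rho$ and $\eta\le\kappa<1$. ∎
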